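# Infimum Gaps, Generic Strict Abnormality, and Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local minimizer of an optimal control problem may cease to be one when the velocity sets are convexified. Palladino and Vinter showed that such a local infimum gap forces the Hamiltonian inclusion to have an abnormal multiplier set. We strengthen their theorem in two ways, for an integrably bounded Lipschitz differential inclusion with a closed endpoint set and a Lipschitz cost. First, we localize the relaxed problem by a penalty and add to its cost a small term $\int\beta\cdot\dot x\,dt$, with $\beta$ generic in a Hölder space $C^\gamma$, $\gamma<1$. If there is a gap, then *every* multiplier set of *every* minimizer of the perturbed problem is abnormal, and its value is not calm of any order greater than $\gamma$. This remains true under pathwise state constraints. Second, for problems with endpoint constraints only, a gap is incompatible with a linear $L^r$ error bound for the relaxed constraints, for any $r>1$. Under state constraints the second result needs an additional hypothesis on contact times. An example shows that the results fail for $\gamma=1$ and for $r=1$.

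**Key words.** optimal control, differential inclusions, relaxation, abnormality, calmness, error bounds

**AMS subject classifications.** 49K21, 49J45, 34A60

## 1. Introduction

We study the problem

$$
(P)\quad\begin{cases}\text{minimize } g[x]:=g(x(0),x(1))\\ \text{over } x\in W^{1,1}([0,1];\mathbb R^n)\text{ satisfying}\\ \dot x(t)\in F(t,x(t))\ \text{a.e.},\\ (x(0),x(1))\in C,\end{cases}
$$

in which $C\subset\mathbb R^n\times\mathbb R^n$ is closed and the sets $F(t,x)$ need not be convex. Solutions of $\dot x\in F(t,x)$ are called *ordinary* trajectories, and solutions of $\dot x\in\operatorname{co}F(t,x)$ *relaxed* trajectories. A trajectory is *feasible* if it meets the constraints. Minimizing over feasible relaxed trajectories gives the relaxed problem $(R)$. A *strong local minimizer* is a local minimizer for the $L^\infty$ norm.

Ordinary trajectories are uniformly dense among relaxed ones when $F$ is Lipschitz. The approximating trajectories may be infeasible, however, and so relaxation can lower the infimum cost. Palladino and Vinter [11] distinguish two local forms of this phenomenon at a feasible relaxed trajectory $\bar x$.

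*Type A.* $\bar x$ is a strong local minimizer for $(P)$ but not for $(R)$.

*Type B.* $g[\bar x]$ is smaller than the infimum of $g$ over the feasible ordinary trajectories in some $L^\infty$ neighborhood of $\bar x$.

Their main theorem says that, in the Type A situation, $\bar x$ satisfies the Hamiltonian inclusion with cost multiplier zero. They reach the same conclusion for Type B, and they allow state constraints in both cases.

Relations of this kind originate with Warga [15, 16]; see also Ioffe [6]. Later versions concern the maximum principle [12], impulsive extensions [9], and more general extensions [10]. Fusco and Motta [5] show, under a constraint qualification, that the abnormal multiplier set can be taken nondegenerate. Motta, Palladino, and Rampazzo [8] show that, for impulsive extensions and suitable targets, it can be taken to satisfy Lie bracket conditions. In each case the conclusion is that *some* multiplier set of a specified class is abnormal. To exclude a gap one must therefore check that *all* multiplier sets in the class are normal. A first integral of the dynamics can be enough to defeat this test.

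In this paper we show that a gap is a much more severe degeneracy.

1. After localization and a generic small perturbation of the cost, the minimizers of the relaxed problem have *only* abnormal multiplier sets, and the value fails even to be Hölder calm. One normal multiplier set for each perturbation in a nonmeager family of small perturbations thus excludes a gap, however many abnormal ones there are.
2. The constraints of $(R)$ admit no linear error bound at $\bar x$, even if the distance to the feasible set is measured in $L^r$ with $r$ arbitrarily close to $1$.

Each statement implies the Type A and Type B relations of [11] for $(P)$, and the first also implies their state-constrained versions. Both give tests that involve only convexified dynamics. In this they differ from Clarke's criterion [2], which assumes calmness of the *unrelaxed* problem.

Several ideas are borrowed. Perturbations linear in the velocity were used, by way of Stegall's principle, by Clarke [3] and in [11]. The closest precedent for Lemmas 5.1 and 5.2 is Bressan's theorem [1]: for a generic continuous $w$, the solutions of a Cauchy problem whose velocities maximize $w(t)\cdot v$ are extremal. We need a quantitative statement for Hölder perturbations that holds simultaneously for all costates of bounded variation. The second result builds on the Baire category method of De Blasi and Pianigiani [4], in the "point of continuity" form used by Kirchheim [7]. The issue there is to preserve the constraints when the available corrections are controlled only in $L^r$.

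Our notation is as follows. $B$ is the closed Euclidean unit ball, $d_A$ is the distance to a set $A$, and $a\wedge b$, $a\vee b$ are the minimum and maximum of $a$ and $b$. We write $|T|$ for the Lebesgue measure of $T\subset[0,1]$ and $\|\cdot\|_r$ for the $L^r$ norm, and we put $\|x\|_{W^{1,1}}=|x(0)|+\|\dot x\|_1$. $N_C$ and $\partial$ denote the limiting normal cone and subdifferential [13, 14]. For $0<\gamma\le1$, $C^\gamma$ is the Banach space of $\gamma$-Hölder maps $[0,1]\to\mathbb R^n$, and $C^0$ is the space of continuous maps. A set is *residual* if it contains a countable intersection of open dense sets.

## 2. Conditions implied by an infimum gap

Fix a feasible relaxed trajectory $\bar x$. We adopt the hypotheses of [11].

**(H1)** $F$ has nonempty closed values, and $F(\cdot,x)$ is measurable for each $x$.

**(H2)** There are $k,c\in L^1$ and $\bar\epsilon>0$ such that, for a.e. $t$ and all $x,x'\in\bar x(t)+\bar\epsilon B$,
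$$F(t,x)\subset F(t,x')+k(t)|x-x'|B,\qquad F(t,x)\subset c(t)B.$$

Put $H(t,x,p)=\max_{v\in F(t,x)}p\cdot v$, and measure infeasibility by
$$E(x)=d_C(x(0),x(1)).$$

Let $\mathcal X_\epsilon$ be the set of relaxed trajectories with $\|x-\bar x\|_\infty\le\epsilon$. Let $\mathcal F_\epsilon$ consist of its feasible members, and $\mathcal O_\epsilon$ of its feasible ordinary members. We omit the subscript when $\epsilon=\bar\epsilon$.

We say that there is a *local gap* at $\bar x$ if, for all sufficiently small $\epsilon>0$,
$$
\inf_{x\in\mathcal F_{\epsilon/2}}g[x]<\inf_{x\in\mathcal O_\epsilon}g[x],\tag{2.1}
$$
where $\inf\emptyset=+\infty$. The Type A and Type B situations are both local gaps.

Given $\epsilon\in(0,\bar\epsilon)$, $\kappa>0$, and $\beta\in C^0$, define
$$
\ell(t,x)=\kappa\big((|x-\bar x(t)|-\epsilon/2)\vee0\big)^2,\qquad
J_\beta(x)=g[x]+\int_0^1\big(\ell(t,x(t))+\beta(t)\cdot\dot x(t)\big)\,dt.
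$$
The penalty $\ell$ vanishes near $\bar x$ and serves only to keep minimizers off the boundary of the tube. The perturbed relaxed problem is
$$(R_\beta)\qquad\text{minimize }J_\beta\text{ over }\mathcal F_\epsilon.$$
Its value with tolerance $s\ge0$ is
$$V_\beta(s)=\min\{J_\beta(x)\mid x\in\mathcal X_\epsilon,\ E(x)\le s\}.$$
We call $(R_\beta)$ *calm of order* $\alpha$ if $V_\beta(s)\ge V_\beta(0)-Ks^\alpha$ for some $K$ and all small $s>0$.

Let $x\in\mathcal F$ satisfy $\|x-\bar x\|_\infty<\epsilon$. A *multiplier set* for $(R_\beta)$ at $x$ is a pair $p\in W^{1,1}$, $\lambda\ge0$ such that

(i) $(p,\lambda)\ne(0,0)$,

(ii) $\big(-\dot p(t)+\lambda\nabla_x\ell(t,x(t)),\dot x(t)\big)\in\operatorname{co}\partial_{x,p}H(t,x(t),p(t)-\lambda\beta(t))$ a.e.,

(iii) $(p(0),-p(1))\in\lambda\partial g(x(0),x(1))+N_C(x(0),x(1))$.

For $\lambda=0$ these conditions do not involve $g$, $\ell$, or $\beta$. We call $x$ *abnormal* if they can be satisfied with $\lambda=0$. The conclusion of [11, Theorems 2.1(b) and 2.2(b)] is that $\bar x$ is abnormal.

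**Theorem 2.1.** *Assume (H1) and (H2), and let $0\le\gamma<1$. There is a residual set $\mathcal G\subset C^\gamma$, independent of $g$ and $C$, with the following property.*

*Suppose that $g$ is Lipschitz on $(\bar x(0)+\bar\epsilon B)\times(\bar x(1)+\bar\epsilon B)$ and that (2.1) holds for a given $\epsilon\in(0,\bar\epsilon)$. Then there are $\kappa_0,\delta>0$ such that, for all $\kappa\ge\kappa_0$ and all $\beta\in\mathcal G$ with $\|\beta\|_\infty<\delta$:*

*(a) $(R_\beta)$ has a minimizer. Each minimizer $x$ satisfies $\|x-\bar x\|_\infty<\epsilon$ and has a multiplier set.*

*(b) Every multiplier set at every minimizer has $\lambda=0$.*

*(c) For every $\alpha>\gamma$,*
$$\liminf_{s\downarrow0}\frac{V_\beta(s)-V_\beta(0)}{s^\alpha}=-\infty.$$

*Comments.*

(1) The theorem yields the following test. Let $\bar x$ minimize $g$ over $\mathcal O_\epsilon$. Call $\beta$ *regular* if some minimizer of $(R_\beta)$ has a multiplier set with $\lambda>0$, or if $(R_\beta)$ is calm of some order $\alpha>\gamma$. Suppose that, for arbitrarily large $\kappa$, the regular $\beta$ are nonmeager in every neighborhood of $0$ in $C^\gamma$. Then $\bar x$ minimizes $g$ over $\mathcal F_{\epsilon/2}$.

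(2) In particular, (2.1) is impossible if $\operatorname{dist}_{W^{1,1}}(x,\mathcal F)\le KE(x)^\alpha$ on $\mathcal X_\epsilon$ for some $K,\alpha>0$. Indeed, take $\gamma=0$ and $\kappa,\beta$ as in the theorem. As $s\downarrow0$, the trajectories attaining $V_\beta(s)$ approach the compact set of minimizers of $(R_\beta)$. By (a), their feasible corrections eventually lie in $\mathcal F_\epsilon$. So $(R_\beta)$ is calm of order $\alpha$, contrary to (c).

(3) Assertion (b) concerns the perturbed problems. As section 3 shows, it can fail for $\bar x$ and the unperturbed cost.

The second theorem involves no perturbation. We say that the *$L^r$ error bound* holds at $\bar x$ if there are $K>0$ and $\epsilon\in(0,\bar\epsilon)$ with
$$
\min_{y\in\mathcal F}\|x-y\|_r\le KE(x)\qquad\text{for all }x\in\mathcal X_\epsilon.\tag{2.2}
$$
This is metric subregularity of the relaxed constraints in a weak norm. The correction $y$ may be relaxed, and no estimate on $\dot y-\dot x$ is required.

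**Theorem 2.2.** *Assume (H1) and (H2). If the $L^r$ error bound holds at $\bar x$ for some $r\in(1,\infty]$, then every feasible relaxed trajectory close enough to $\bar x$ is a uniform limit of feasible ordinary trajectories. Consequently, if $g$ is continuous near $(\bar x(0),\bar x(1))$ and there is a local gap at $\bar x$, the $L^r$ error bound fails for every $r>1$.*

The next proposition, whose proof uses only standard techniques, connects these theorems with [11].

**Proposition 2.3.** *Assume (H1) and (H2), and suppose that $\bar x$ is not abnormal. Then*

*(a) for small $\epsilon$, no member of $\mathcal F_\epsilon$ is abnormal;*

*(b) the $L^2$ error bound holds at $\bar x$.*

Hence each of Theorems 2.1 and 2.2 implies that $\bar x$ is abnormal at a local gap. In the Type B relation of [11], $g$ is only continuous. In that case $\mathcal O_\epsilon$ is empty for small $\epsilon$, and Theorem 2.1 can be applied with $g\equiv0$.

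## 3. Examples

Take $n=3$, $\bar x\equiv0$, $\bar\epsilon=1$, and
$$
F(x)=\{(0,ux_1,f(x,u))\mid u=\pm1\},\qquad C=(\mathbb R\times\{0\}\times\{0\})^2 .
$$
This modifies the example in [11, section 3]. We consider three choices of $f$. For each of them, relaxation allows $u\in[-1,1]$. Also $H(0,p)=0$, and $H(x,p)\ge0$ whenever $p_3>0$. Thus $0\in\partial H(0,(0,0,1))$, and $\bar x$ is abnormal with $p\equiv(0,0,1)$. The test of [11] is therefore inconclusive in all three cases.

**Example 3.1 (sharpness).** Let $f=|x_2|$ and $g[x]=-x_1(1)$. Feasibility forces $x_2\equiv0$, so the feasible relaxed trajectories are the constants $(a,0,0)$. Only $\bar x$ is ordinary, and there is a Type A gap.

Let $y\in\mathcal X_\epsilon$ satisfy $E(y)\le s\le1$, and put $y^0=(y_1,0,0)\in\mathcal F_\epsilon$. Since $y_3$ is nondecreasing,
$$\|y_2\|_1=\|\dot y_3\|_1\le2s,\qquad\|y_3\|_\infty\le s.$$
Hence $\|y-y^0\|_1\le3s$. The $L^1$ error bound holds, and *Theorem 2.2 is false for $r=1$.*

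Now take any $\beta\in C^\gamma$ with $0<\gamma\le1$. Mollifying $\beta_2$ at scale $s$ gives a function $\tilde\beta$ with $\|\tilde\beta-\beta_2\|_\infty=O(s^\gamma)$ and Lipschitz constant $O(s^{\gamma-1})$. Integrating $\tilde\beta\dot y_2$ by parts, and using $|\dot y_2|\le1$, we obtain $\int\beta\cdot\dot y\,dt=O(s^\gamma)$. Moreover $g[y^0]=g[y]$, $\ell(t,y^0)\le\ell(t,y)$, and $\dot y^0=0$. Therefore
$$V_\beta(s)\ge V_\beta(0)-O(s^\gamma).$$
So *for $\gamma>0$, Theorem 2.1(c) is false with $\alpha=\gamma$.*

If $\gamma=1$, this estimate shows that a minimizer of $(R_\beta)$ interior to the tube locally minimizes $J_\beta+KE$ with free endpoints, for some $K$. It therefore has a multiplier set with $\lambda=1$. So *Theorem 2.1(b) is false for every Lipschitz $\beta$.*

Finally, if the cost is changed to $-x_1(1)^2$, the Type A gap persists, but $(p,\lambda)=(0,1)$ is a multiplier set at $\bar x$ for $\beta=0$.

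**Example 3.2 (a first integral).** Let $f=ux_1|x_2|$, so that $\dot x_3=|x_2|\dot x_2$. Given a relaxed trajectory $x$ near $\bar x$, put $s=E(x)$. Let $y_1=x_1\pm2s$, with the sign chosen so that $|y_1|=|x_1|+2s$, and let
$$y_2(t)=x_2(t)-(1-t)x_2(0)-tx_2(1),\qquad y_3=y_2|y_2|/2.$$
Then $y\in\mathcal F$ and $\|y-x\|_{W^{1,1}}=O(s)$. By Theorem 2.2, no continuous cost has a local gap at $\bar x$.

**Example 3.3 (Hölder calmness).** Let $f=x_2\vee0$, and again take a relaxed trajectory $x$ near $\bar x$, with $s=E(x)$. The function $x_2$ is $1$-Lipschitz and $\int(x_2\vee0)\,dt\le2s$, so $\max x_2\le O(\sqrt s)$. Choose a maximum point $t^*$ of $x_2$, and put
$$\psi(t)=\max_{[0,t]}x_2\quad(t\le t^*),\qquad\psi(t)=\max_{[t,1]}x_2\quad(t\ge t^*).$$
Then $\dot\psi\in\{0,\dot x_2\}$ a.e., and $\psi$ has variation $O(\sqrt s)$. It follows that $y=(x_1,x_2-\psi,0)$ belongs to $\mathcal F$ and $\|y-x\|_{W^{1,1}}=O(\sqrt s)$. By comment (2), no Lipschitz cost has a local gap at $\bar x$.

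## 4. State constraints

We now add the requirement
$$h(t,x(t))\le0\qquad\text{for all }t\in[0,1]\tag{4.1}$$
to the definition of feasibility, and assume the following.

**(H3)** On $\{(t,x)\mid x\in\bar x(t)+\bar\epsilon B\}$, the function $h$ is upper semicontinuous, and Lipschitz in $x$ with a constant $k_h$ independent of $t$.

The measure of infeasibility becomes
$$E(x)=d_C(x(0),x(1))\vee\max_t h(t,x(t)).$$
The sets $\mathcal F_\epsilon$ and $\mathcal O_\epsilon$, the problem $(R_\beta)$, the value $V_\beta$, and conditions (2.1) and (2.2) are interpreted accordingly. As in [14], put
$$\partial_x^>h(t,x)=\operatorname{co}\{\lim\nabla_xh(t_i,x_i)\mid(t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.$$

A multiplier set at $x$ now consists of $p\in W^{1,1}$, $\lambda\ge0$, a finite nonnegative Borel measure $\mu$ on $[0,1]$, and a $\mu$-integrable function $\xi$. With $q(t)=p(t)+\int_{[0,t]}\xi\,d\mu$, we require that

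(i) $(p,\mu,\lambda)\ne(0,0,0)$,

(ii) $\big(-\dot p(t)+\lambda\nabla_x\ell(t,x(t)),\dot x(t)\big)\in\operatorname{co}\partial_{x,p}H(t,x(t),q(t)-\lambda\beta(t))$ a.e.,

(iii) $(p(0),-q(1))\in\lambda\partial g(x(0),x(1))+N_C(x(0),x(1))$,

(iv) $\xi(t)\in\partial_x^>h(t,x(t))$ $\mu$-a.e.

**Theorem 4.1.** *Assume (H1)–(H3). Then Theorem 2.1 holds for the state-constrained problem, with the same set $\mathcal G$. In particular, $\mathcal G$ does not depend on $h$.*

Proposition 2.3(a) is proved below in this setting too, so Theorem 4.1 implies [11, Theorems 4.1(b) and 4.2(b)]. When a fixed initial state lies on the boundary of the state constraint, trivial abnormal multiplier sets can make those relations vacuous (see [5]). They do not make Theorem 4.1 vacuous, since it rules out every normal multiplier set.

For the second theorem, write $Z(x)=\{t\mid h(t,x(t))=0\}$.

**Theorem 4.2.** *Assume (H1)–(H3), and let (2.2) hold with $r\in(1,\infty]$. Put $U=\{x\in\mathcal F\mid\|x-\bar x\|_\infty<\epsilon\}$, with the uniform metric. If the trajectories with $|Z(x)|=0$ are dense in $U$, then the ordinary trajectories are residual in $U$. In particular, no continuous cost has a local gap at $\bar x$.*

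The hypothesis on $Z(x)$ cannot simply be dropped. For $n=1$, $F\equiv\{-1,1\}$, $C=\mathbb R^2$, and $h=|x|$, the $L^\infty$ error bound holds at $\bar x\equiv0$, but no ordinary trajectory is feasible.

## 5. Proofs of the theorems

Theorems 2.1 and 2.2 follow from Theorems 4.1 and 4.2 on taking $h\equiv-1$. We use three known facts.

**Compactness** [14, Chapter 2]. The sets $\mathcal X_\epsilon$ and $\mathcal F_\epsilon$ are compact in the uniform norm. On $\mathcal X$, uniform convergence implies weak $L^1$ convergence of derivatives. Hence $J_\beta$ is continuous on $\mathcal X$, and $L^r$ convergence in $\mathcal X$ is equivalent to uniform convergence.

**Filippov's theorem** [14, Chapter 2], in the following form. Let $x\in\mathcal X$ satisfy $\|x-\bar x\|_\infty<\bar\epsilon$. If $b\in W^{1,1}$ satisfies $\dot x+\dot b\in\operatorname{co}F(t,x(t))$ a.e. and $\|b\|_\infty$ is small enough, then there is $y\in\mathcal X$ with
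$$
\|y-x-b\|_{W^{1,1}}\le\exp(\|k\|_1)\int_0^1k|b|\,dt.\tag{5.1}
$$

**The Hamiltonian inclusion** [14, section 10.4]. A strong local minimizer of $J_\beta$ over feasible relaxed trajectories, interior to the tube, has a multiplier set (i)–(iv). This form follows from the Mayer form by adjoining the running cost as a state. The augmented Hamiltonian is $H(t,x,p+p_0\beta(t))+p_0\ell(t,x)$, and the added costate is $p_0\equiv-\lambda$. The same holds if $\ell$ is replaced by a multiple of the squared distance to a given arc.

We also note that $(\omega,v)\in\operatorname{co}\partial_{x,p}H(t,x,p)$ implies
$$
|\omega|\le k(t)|p|,\qquad p\cdot v=H(t,x,p).\tag{5.2}
$$
These relations hold for gradients, and they survive limits and convex combinations.

In the next two lemmas we extend $H(t,\cdot,p)$ to $\mathbb R^n$ by composing it with the projection onto $\bar x(t)+\bar\epsilon B$. Then $H$ is convex and positively homogeneous in $p$, and
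$$
|H(t,x,p)-H(t,x',p')|\le k(t)|p||x-x'|+c(t)|p-p'|.\tag{5.3}
$$
With $e_1,\dots,e_n$ the standard basis and $\rho>0$, define
$$
\Delta_\rho(t,x,p)=\frac1\rho\sum_{l=1}^n\big[H(t,x,p+\rho e_l)+H(t,x,p-\rho e_l)-2H(t,x,p)\big]\ge0.
$$
Let $\mathcal Q_N$ be the set of functions $q:[0,1]\to\mathbb R^n$ whose supremum norm and total variation are at most $N$. Put
$$
\Phi_{N,\rho}(\beta)=\sup_{x\in\mathcal X,\ q\in\mathcal Q_N}\int_0^1 1\wedge\Delta_\rho(t,x(t),q(t)-\beta(t))\,dt.
$$
By (5.3), $\Phi_{N,\rho}$ is continuous for the uniform norm. By homogeneity,
$$
\Phi_{N,N\rho}(N\beta)=\Phi_{1,\rho}(\beta).\tag{5.4}
$$

**Lemma 5.1.** *Given $\vartheta>0$, there are $a,M\ge1$ with the following property. For every integer $m\ge a\vee M$ and every $\beta_0\in C^0$ with $\|\beta_0\|_\infty\le1$, there is a $2M$-Lipschitz function $\zeta$ such that*
$$\|\zeta\|_\infty\le M/m,\qquad\Phi_{1,a/m}(\beta_0+\zeta)<\vartheta.$$

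*Proof.* Write $\rho=a/m$ and $I_i=[(i-1)/m,i/m)$ for $i=1,\dots,m$.

*Step 1: reduction to finitely many pairs.* Let $R$ bound the supremum norm and the variation of all $w=(x,q)\in\mathcal X\times\mathcal Q_1$. Define a step function $\hat w=(\hat x,\hat q)$ as follows: on $I_i$, round each coordinate of $w((i-1)/m)$ toward zero to a multiple of $1/m$. Then $|\hat q|\le1$ and
$$\|w-\hat w\|_1\le(R+\sqrt{2n})/m.$$

The initial value and the $m-1$ jumps of $m\hat w$ form a vector $z\in\mathbb Z^{2nm}$ whose $\ell^1$ norm $|z|_1$ is at most $\Gamma m$, where $\Gamma=2\sqrt{2n}R+4n$. Since $\sum_{z\in\mathbb Z^{2nm}}2^{-|z|_1}=3^{2nm}$, the number of possible functions $\hat w$ is at most
$$2^{\Gamma m}3^{2nm}=\exp(\Lambda m),$$
where $\Lambda$ does not depend on $m$.

If $\|\beta\|_\infty\le2$ and $\rho\le1$, then (5.3) gives
$$
|\Delta_\rho(t,x,q-\beta)-\Delta_\rho(t,\hat x,\hat q-\beta)|\le k_1(t)|w-\hat w|/\rho,\qquad k_1:=4n(4k+c).
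$$
Choose $K_0$ with $|\{k_1>K_0\}|\le\vartheta/4$, and then $a\ge1$ with $K_0(R+\sqrt{2n})/a\le\vartheta/4$. Replacing $w$ by $\hat w$ now changes the integral defining $\Phi_{1,\rho}(\beta)$ by at most $\vartheta/2$.

*Step 2: an average.* Let $f:\mathbb R\to\mathbb R$ be $c$-Lipschitz, and put $G(s)=f(s)-f(s-\rho)$. For $A>0$,
$$
\int_{-A}^A[f(s+\rho)+f(s-\rho)-2f(s)]\,ds=\int_A^{A+\rho}G\,ds-\int_{-A}^{-A+\rho}G\,ds\le2c\rho^2.
$$
Apply this in each coordinate. If $Y$ is uniformly distributed on $[-A,A]^n$, then for all $x$ and $p$,
$$
\mathbb E\,\Delta_\rho(t,x,p-Y)\le nc(t)\rho/A.\tag{5.5}
$$

*Step 3: a random choice.* Let $\phi$ be the piecewise affine function equal to $0$ at the endpoints of the $I_i$ and to $1$ at their midpoints. Let $Y_1,\dots,Y_m$ be independent and uniform on $[-A,A]^n$, where $A=M/(\sqrt n\,m)$. Set $\zeta=\phi Y_i$ on the closure of $I_i$. Every realization is $2M$-Lipschitz and satisfies $\|\zeta\|_\infty\le M/m\le1$.

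Fix $\hat w$. The random variables
$$X_i=m\int_{I_i}1\wedge\Delta_\rho(t,\hat x,\hat q-\beta_0-\zeta)\,dt$$
are independent and take values in $[0,1]$. The set $\{\phi<M^{-1/2}\}$ has measure $M^{-1/2}$. On its complement we use (5.5), with $A\phi(t)$ in place of $A$. This gives
$$\frac1m\sum_i\mathbb EX_i\le\pi_M:=(1+n^{3/2}a\|c\|_1)M^{-1/2}.$$

Put $\sigma=4(\Lambda+2)/\vartheta$, and choose $M\ge1$ with $\exp(\sigma)\pi_M\le1$. We have $\mathbb E\exp(\sigma X_i)\le1+\exp(\sigma)\mathbb EX_i$. Independence and Markov's inequality therefore yield
$$
\mathbb P\Big(\frac1m\sum_iX_i\ge\frac\vartheta4\Big)\le\exp\Big(-\frac{\sigma\vartheta m}4+m\Big)=\exp(-(\Lambda+1)m).
$$
Summed over all $\hat w$, these probabilities total at most $\exp(-m)<1$. So some realization satisfies $m^{-1}\sum_iX_i<\vartheta/4$ for every $\hat w$. By Step 1, $\Phi_{1,\rho}(\beta_0+\zeta)\le3\vartheta/4$. Neither $a$ nor $M$ depends on $m$ or $\beta_0$. ∎

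For $x\in\mathcal X$ and bounded measurable $p$, define
$$
\eta(x)=\int_0^1 1\wedge d_{F(t,x(t))}(\dot x(t))\,dt,\qquad
W(x,p)=\int_0^1[H(t,x(t),p(t))-p(t)\cdot\dot x(t)]\,dt.
$$
Then $W\ge0$, and $\eta(x)=0$ exactly when $x$ is ordinary.

**Lemma 5.2.** *Let $0\le\gamma<1$ and $\alpha_j=\gamma+(1-\gamma)/(j+1)$ for $j\ge1$. There is a residual set $\mathcal G\subset C^\gamma$ such that, for each $\beta\in\mathcal G$, there are positive numbers $s_j\to0$ for which $N_j:=s_j^{\alpha_j-1}\to\infty$ and*
$$
W(x,q-\beta)\ge\frac{N_js_j}{n}\Big(\eta(x)-\frac1j\Big)\qquad\text{for all }j,\ x\in\mathcal X,\ q\in\mathcal Q_{N_j}.\tag{5.6}
$$

*Proof.* Let $\mathcal G_j$ be the set of $\beta\in C^\gamma$ for which there are an integer $m\ge j$ and a number $\rho\ge m^{-\alpha_j}$ with
$$\Phi_{N,\rho}(\beta)<1/j,\qquad\text{where }N=m^{1-\alpha_j}.$$
This set is open.

To see that it is dense, take $\beta_1\in C^\gamma$, and let $a,M$ correspond to $\vartheta=1/j$ in Lemma 5.1. For large $m$ that lemma applies to $\beta_0=\beta_1/N$. By (5.4),
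$$\Phi_{N,aN/m}(\beta_1+N\zeta)<1/j.$$
Since $aN/m\ge m^{-\alpha_j}$, we have $\beta_1+N\zeta\in\mathcal G_j$. The two bounds on $\zeta$ give $\|\zeta\|_{C^\gamma}\le3Mm^{\gamma-1}$. Hence $\|N\zeta\|_{C^\gamma}\le3Mm^{\gamma-\alpha_j}$, which tends to $0$ as $m\to\infty$. This proves density. Put $\mathcal G=\bigcap_j\mathcal G_j$.

Next, let $v\in\operatorname{co}F(t,x)$, and let $v^*\in F(t,x)$ attain $H(t,x,p)$. For either choice of sign,
$$H(t,x,p\pm\rho e_l)\ge p\cdot v\pm\rho v_l,\qquad H(t,x,p\mp\rho e_l)\ge H(t,x,p)\mp\rho v_l^*.$$
Add these inequalities, choose the sign of $v_l-v_l^*$, and sum over $l$. The result is
$$
d_{F(t,x)}(v)\le\sum_l|v_l-v_l^*|\le\Delta_\rho(t,x,p)+\frac n\rho\,[H(t,x,p)-p\cdot v].
$$
Truncating at $1$ and integrating, we find that for $x\in\mathcal X$ and $q\in\mathcal Q_N$,
$$\eta(x)\le\Phi_{N,\rho}(\beta)+\frac n\rho\,W(x,q-\beta).$$
Given $\beta\in\mathcal G$, take $m$ and $\rho$ from the definition of $\mathcal G_j$ and set $s_j=1/m$. Then $N=N_j$ and $\rho\ge N_js_j$, which gives (5.6). Finally, $s_j\le1/j$ and $1-\alpha_j\ge(1-\gamma)/2$, so $N_j\to\infty$. ∎

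**Proof of Theorem 4.1.** Take $\mathcal G$ from Lemma 5.2.

(a) By (2.1), there are $z\in\mathcal F_{\epsilon/2}$ and $\delta>0$ such that
$$g^*:=g[z]+2\delta\|c\|_1<\inf_{\mathcal O_\epsilon}g.$$
Let $\|\beta\|_\infty<\delta$. Minimizers of $(R_\beta)$ exist by compactness. Comparison with $z$ shows that each minimizer $x$ satisfies
$$
g[x]+\int_0^1\ell(t,x(t))\,dt\le g^*.\tag{5.7}
$$
In particular $x\notin\mathcal O_\epsilon$, that is,
$$
\eta(x)>0.\tag{5.8}
$$

On the compact set $\{y\in\mathcal X\mid\|y-\bar x\|_\infty=\epsilon\}$, the functional $\kappa^{-1}\int\ell(t,y)\,dt$ is continuous, positive, and independent of $\kappa$. It therefore has a positive lower bound there. Since $g$ is bounded on $\mathcal X$, (5.7) forces $\|x-\bar x\|_\infty<\epsilon$ for all $\kappa\ge\kappa_0$, where $\kappa_0$ does not depend on $\beta$. The Hamiltonian inclusion then supplies a multiplier set.

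(b) Suppose that a minimizer $x$ has a multiplier set with $\lambda>0$. By homogeneity we may take $\lambda=1$. From (ii) and (5.2) we get $W(x,q-\beta)=0$. The function $q$ has bounded variation, so $q\in\mathcal Q_{N_j}$ for all large $j$. Then (5.6) gives $\eta(x)\le1/j$ for all large $j$, contradicting (5.8).

(c) Fix a minimizer $x$ and write $\eta=\eta(x)\in(0,1]$. Let $\mathcal V$ be the set of measurable selections of $\operatorname{co}F(t,x(t))$. It is convex and weakly compact in $L^1$. For $v\in\mathcal V$, put $b_v(t)=\int_0^t(v-\dot x)\,dt'$.

Let $\nu$ be an $\mathbb R^n$-valued measure on $[0,1]$ of total variation at most $N_j$. Then $q_\nu(t):=-\nu((t,1])$ belongs to $\mathcal Q_{N_j}$, and Fubini's theorem gives
$$
\int_0^1\beta\cdot\dot b_v\,dt+\int_{[0,1]}b_v\cdot d\nu=-\int_0^1(q_\nu-\beta)\cdot(v-\dot x)\,dt.
$$
This expression is affine and continuous in each of $v$ and $\nu$, for the weak and weak\* topologies respectively. Its maximum over $\nu$ is $\int\beta\cdot\dot b_v\,dt+N_j\|b_v\|_\infty$. Its minimum over $v$ is $-W(x,q_\nu-\beta)$. By the minimax theorem and (5.6), for each $j\ge2/\eta$ there is $v_j\in\mathcal V$ such that $b_j:=b_{v_j}$ satisfies
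$$
\int_0^1\beta\cdot\dot b_j\,dt+N_j\|b_j\|_\infty\le-\frac{\eta}{2n}N_js_j.\tag{5.9}
$$
In particular, $\|b_j\|_\infty\le2\|\beta\|_\infty\|c\|_1/N_j\to0$.

Apply (5.1) to $b_j$. By (a), the resulting trajectories $y_j$ lie in $\mathcal X_\epsilon$ for large $j$. The functionals $g[\cdot]$, $\int\ell\,dt$, and $E$ are Lipschitz for the uniform norm. So there is $K>0$, independent of $j$, with
$$
E(y_j)\le K\|b_j\|_\infty,\qquad J_\beta(y_j)\le J_\beta(x)+\int_0^1\beta\cdot\dot b_j\,dt+K\|b_j\|_\infty.
$$
Put $\sigma_j=\|b_j\|_\infty+s_j$, which tends to $0$. Once $N_j\ge2K$, (5.9) gives
$$
V_\beta(K\sigma_j)-V_\beta(0)\le-\frac{N_j}2\|b_j\|_\infty-\frac\eta{2n}N_js_j\le-\frac\eta{2n}N_j\sigma_j\le-\frac\eta{2n}\sigma_j^{\alpha_j}.
$$
The last step uses $N_j=s_j^{\alpha_j-1}\ge\sigma_j^{\alpha_j-1}$. If $\alpha>\gamma$, then $\sigma_j^{\alpha_j-\alpha}\to\infty$, because $\alpha_j\to\gamma$. This proves (c). ∎

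**Proof of Theorem 4.2.**

*Step 1: a generic trajectory.* The set $U$ is open in the compact space $\mathcal F$, so it is a Baire space. The map $x\mapsto\dot x$ from $U$ to $L^1$ is a pointwise limit of continuous maps, namely the derivatives of the dyadic piecewise affine interpolants. By Baire's theorem, its points of continuity are residual in $U$.

The function $x\mapsto|Z(x)|$ is upper semicontinuous, by Fatou's lemma and the continuity of $h(t,\cdot)$. Its zero set is therefore a $G_\delta$, and it is dense by hypothesis. So it suffices to show that any point of continuity $x$ with $|Z(x)|=0$ is ordinary.

Suppose that such an $x$ is not ordinary. Where $\dot x(t)\notin F(t,x(t))$, the vector $\dot x(t)$ is not an extreme point of $\operatorname{co}F(t,x(t))$. By measurable selection, there are a set $T$ of positive measure, an index $l$, constants $0<d_0\le d_1$, and a measurable function $d$ vanishing off $T$, such that
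$$
\dot x(t)\pm d(t)\in\operatorname{co}F(t,x(t)),\qquad e_l\cdot d(t)\ge d_0,\qquad|d(t)|\le d_1\qquad(t\in T).
$$

Choose $t_0\in(0,1)\setminus Z(x)$ to be a density point of $T$ and a Lebesgue point of $k$. Put $k_0=k(t_0)+1$. For every small $\theta>0$, the interval $I$ of length $\theta$ centered at $t_0$ satisfies
$$
|I\setminus T|\le\frac{\theta}{4(n+1)},\qquad\int_Ik\,dt\le k_0\theta,\qquad\sup_{t\in I}h(t,x(t))<0.\tag{5.10}
$$

*Step 2: oscillations on $I$.* Divide $I$ into $m$ cells of length $\tau=\theta/m$. Divide each cell into $n+1$ equal intervals $S_0,\dots,S_n$. The $n+1$ vectors $\int_{S_i}d\,dt$ are linearly dependent. So there are numbers $\sigma_i$ with
$$\max_i|\sigma_i|=1,\qquad\sum_i\sigma_i\int_{S_i}d\,dt=0.$$
Define $b$ by $\dot b=\sigma_id$ on $S_i$, with $b=0$ outside $I$ and at the endpoints of every cell. Then $\dot x+\dot b\in\operatorname{co}F(t,x(t))$ a.e., $b$ is $d_1$-Lipschitz, and $\|b\|_\infty\le d_1\tau$.

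By (5.10), at least half of the cells $S$ satisfy $|S\setminus T|\le\tau/(2(n+1))$. On such a cell, $e_l\cdot b$ changes by at least $a\tau$ across an interval $S_i$ with $|\sigma_i|=1$, where $a=d_0/(2(n+1))$. For any $z\in\mathbb R^n$, it follows that $|b-z|\ge a\tau/2$ at some point of $S$. Hence $|b-z|\ge a\tau/4$ on a subinterval of $S$ of length $a\tau/(4d_1)$, and
$$\int_S|b-z|\,dt\ge\frac{a^2\tau^2}{16d_1}.$$

Now let $u\in W^{1,1}$, and take for $z$ the value of $u$ at the left endpoint of $S$. Then $\int_S|u-z|\,dt\le\tau\int_S|\dot u|\,dt$. Summing over these cells, we obtain
$$
\int_I|b-u|\,dt\ge c_0\theta\tau-\tau\|\dot u\|_1,\qquad c_0:=\frac{a^2}{32d_1}.\tag{5.11}
$$

*Step 3: correction.* For large $m$, (5.10) gives $E(x+b)=0$. By (5.1), there is $x'\in\mathcal X_\epsilon$ with
$$\|x'-x-b\|_\infty\le\exp(\|k\|_1)k_0d_1\theta\tau.$$
Since $E$ is Lipschitz, (2.2) applied to $x'$ provides $y_m\in\mathcal F$ with
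$$\|y_m-x-b\|_r\le K_1\theta\tau,$$
where $K_1$ depends on neither $\theta$ nor $m$. Take $u=y_m-x$ in (5.11) and apply Hölder's inequality on $I$. After division by $\tau$, this gives
$$c_0\theta-\|\dot y_m-\dot x\|_1\le K_1\theta^{2-1/r}.$$

Let $m\to\infty$ with $\theta$ fixed. Then $y_m\to x$ in $L^r$, and hence uniformly. Because $x$ is a point of continuity, $\|\dot y_m-\dot x\|_1\to0$. We conclude that $c_0\le K_1\theta^{1-1/r}$ for all small $\theta$, which is impossible for $r>1$. So $x$ is ordinary.

Finally, suppose that (2.1) holds for a continuous $g$ and some $\epsilon'\le\epsilon$. Then
$$\Big\{x\in\mathcal F\ \Big|\ \|x-\bar x\|_\infty<\epsilon',\ g[x]<\inf_{\mathcal O_{\epsilon'}}g\Big\}$$
is a nonempty open subset of $U$ with no ordinary member. This contradicts what we have just proved. ∎

**Proof of Proposition 2.3.** We first record a standard closure property, allowing for state constraints. Suppose that $x_i\in\mathcal X$ and $z_i\in C$ satisfy $x_i\to\bar x$ and $z_i\to(\bar x(0),\bar x(1))$, and that $a_i\to0$ in $L^1$. Suppose also that $(p_i,\mu_i,\xi_i)$ satisfy (iv) along $x_i$, that $\|p_i\|_\infty+\mu_i([0,1])=1$, and that
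$$
(-\dot p_i+a_i,\dot x_i)\in\operatorname{co}\partial_{x,p}H(t,x_i,q_i)\ \text{a.e.},\qquad(p_i(0),-q_i(1))\in N_C(z_i).
$$
We claim that $\bar x$ is abnormal.

By (5.2), $|\dot p_i|\le|a_i|+(1+k_h)k$. So, along a subsequence, $p_i\to p$ uniformly and $\dot p_i\to\dot p$ weakly in $L^1$. We may also assume that the images of $\mu_i$ under $t\mapsto(t,\xi_i(t))$ converge weakly\* on $[0,1]\times k_hB$. Since $\partial_x^>h$ has closed graph, the limit is carried by the graph of $\partial^>_xh(\cdot,\bar x(\cdot))$. Let $\mu$ be its first marginal, and $\xi(t)$ the barycenter of its conditional measure at $t$.

Then (iv) holds and $\|p\|_\infty+\mu([0,1])=1$. Moreover $q_i(t)\to q(t)$ at $t=1$ and off the atoms of $\mu$. Mazur's lemma and the upper semicontinuity of $\operatorname{co}\partial_{x,p}H$ give (ii) with $\lambda=0$. The closed graph of $N_C$ gives (iii). This proves the claim.

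(a) If the assertion were false, there would be abnormal $x_i\to\bar x$. After normalizing their multiplier sets we could apply the claim with $a_i=0$, a contradiction.

(b) Here there is no state constraint. If the $L^2$ error bound fails, there are $x_i\in\mathcal X$ with $x_i\to\bar x$ and
$$D_i:=\min_{y\in\mathcal F}\|x_i-y\|_2>iE(x_i)>0.$$
Note that $D_i\to0$. Let $y_i$ minimize
$$E(y)+4E(x_i)D_i^{-2}\|y-x_i\|_2^2$$
over $\mathcal X$. Comparison with $x_i$ gives $\|y_i-x_i\|_2\le D_i/2$. Hence $y_i$ is infeasible and $y_i\to\bar x$ uniformly.

For large $i$ the Hamiltonian inclusion applies at $y_i$. It holds with $\lambda=1$, because the endpoints are free: $\lambda=0$ would give $p_i(0)=0$, and then $p_i\equiv0$ by (5.2). Thus
$$(-\dot p_i+a_i,\dot y_i)\in\operatorname{co}\partial_{x,p}H(t,y_i,p_i),\qquad(p_i(0),-p_i(1))\in\partial d_C(y_i(0),y_i(1)),$$
where $a_i=8E(x_i)D_i^{-2}(y_i-x_i)$ satisfies $\|a_i\|_2\le4/i$.

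At a point outside $C$, every limiting subgradient of $d_C$ is a unit normal to $C$ at a nearest point [13, Example 8.53]. Hence $\|p_i\|_\infty\ge1/\sqrt2$. Dividing $p_i$ and $a_i$ by $\|p_i\|_\infty$ and applying the claim, we find that $\bar x$ is abnormal, a contradiction. ∎
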